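\documentclass[preprint,1p,12pt]{elsarticle}
\usepackage{amssymb,amsmath}

\newcommand{\adjoint}{\mathop{\&}\nolimits}
\newcommand{\CI}{\mathcal{C}([0,1])}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}
\def\P{\ensuremath{\mathbb{P}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Expressive power of unique stable models in\\ multi-adjoint normal logic programs with interval products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cornejo, Lobo and Medina studied the unicity of stable models for finite programs on the subintervals of $[0,1]$ whose connectives are exponential interval products and the standard negation. This paper asks how the stable model of such a program, when it is unique, can depend on the facts. Real weights are allowed.

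For precise facts the answer is complete. A mapping is computed if and only if its endpoints are continuous and semialgebraic and take each of the values $0$ and $1$ on a union of faces of the cube.

For interval facts with endpoints bounded away from $0$ and $1$, there is a further obstruction: the sensitivity of a conclusion to an endpoint of a fact is either zero or bounded below. We deduce a characterization of the analytic mappings computed on a box of such facts. We also deduce that no program with unique stable models computes the exact range of $t(1-t)$.

Finally, every compact semialgebraic set with one isolated point added is homeomorphic to a set of stable models, and deciding unicity for rational weights is complete for the universal theory of the reals.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A logic program usually consists of fixed rules and of facts which change from one application to another. If it has exactly one stable model for each choice of the facts, then the rules define a mapping from data to conclusions. The class of these mappings measures what the language can express.

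The literature on fuzzy normal programs has concentrated on defining stable models and on ensuring their existence and unicity:
\begin{itemize}
\item Madrid and Ojeda-Aciego~\cite{MO} gave a condition for unicity in programs on $[0,1]$ with the product t-norm and the standard negation.
\item Cornejo, Lobo and Medina~\cite{CLM} introduced multi-adjoint normal logic programs, whose bodies may contain arbitrary aggregators. To study unicity, they passed to the lattice $\CI$ of subintervals of $[0,1]$ and kept only the standard negation and the \emph{exponential interval products}. We call the resulting programs \emph{ei-programs}.
\item Kettmann et al.~\cite{KHS,KSHS} obtained the stable semantics of~\cite{CLM} from approximation fixpoint theory and extended it to strong negation.
\end{itemize}

The restriction to ei-programs looks severe, since their bodies contain no sum, difference, quotient or implication. It is not even clear that one of them can average two facts. We therefore ask \emph{which mappings are computed by the unique stable model of an ei-program}. To our knowledge, this question has not been considered. Allowing real weights, we prove the following.
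\begin{enumerate}
\item For precise facts $[t_1,t_1],\dots,[t_n,t_n]$, the computed mappings are exactly those whose endpoints are continuous, semialgebraic, and equal to $0$ and to $1$ on unions of faces of $[0,1]^n$ (Theorem~\ref{th:precise}).
\item For interval facts with endpoints bounded away from $0$ and $1$, a nonzero partial derivative of a computed mapping cannot be arbitrarily small (Theorem~\ref{th:gap}). This leads to a characterization of the analytic mappings computed on a box of such facts (Theorem~\ref{th:analytic}), and of the analytic functions whose exact range is computed (Corollary~\ref{cor:range}).
\item Up to homeomorphism and one isolated point, every compact semialgebraic set is the set of stable models of an ei-program. For rational weights, deciding unicity is $\forall\R$-complete (Theorem~\ref{th:universal}).
\end{enumerate}
The third result determines the difficulty of characterizing the programs with a unique stable model, a goal put forward in~\cite{CLM}. The existence and unicity theorems of~\cite{CLM,MO} are not used in our proofs.

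Several results from other areas are close to these. Functional representation theorems for fuzzy logics go back to McNaughton~\cite{McN}. Fixed points are known to lead to real closed fields when both the {\L}ukasiewicz and the product connectives, with their implications, are available~\cite{Spada,MS}. There the field operations are part of the language, whereas here they have to be obtained from recursion through negation.

Our condition on faces is the semialgebraic form of the boundedness condition for Bernoulli factories, due to Keane and O'Brien~\cite{KO} and, in several variables, to Paes Leme and Schneider~\cite{PS}. Those factories are infinite decision trees. Finitely described ones were studied by Mossel and Peres~\cite{MP}. The route from multiplication by a constant to sums and then to analytic functions follows Nacu and Peres~\cite{NP}. Mirman, Baader and Vechev~\cite{MBV} proved limits to exact interval evaluation for feed-forward ReLU networks, while our obstruction allows recursion. Theorem~\ref{th:universal} is modelled on the universality and hardness results for Nash equilibria~\cite{Datta,SS}.

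Section~\ref{sec:prel} fixes the notation and states the results that we need from real algebraic geometry. Section~\ref{sec:arith} develops arithmetic inside ei-programs, and Section~\ref{sec:main} contains the main theorems. Section~\ref{sec:concl} indicates what remains open.

\section{Preliminaries}\label{sec:prel}

\subsection{Multi-adjoint normal logic programs on $\CI$}

The endpoints of $X\in\CI$ are denoted by $X^1\le X^2$, and intervals are ordered endpointwise. We call $X$ \emph{precise} if $X^1=X^2$, and we identify $t$ with $[t,t]$. The connectives are
\begin{gather*}
X*Y=[X^1Y^1,X^2Y^2],\qquad \neg X=[1-X^2,1-X^1],\\
X\adjoint^{\alpha\gamma}_{\beta\delta}Y=[(X^1)^\alpha(Y^1)^\gamma,(X^2)^\beta(Y^2)^\delta],
\end{gather*}
where $\beta\le\alpha$ and $\delta\le\gamma$ are positive integers. The last one is the exponential interval product, and $\leftarrow^{\alpha\gamma}_{\beta\delta}$ is its residuated implication. We write $\leftarrow$ when all four exponents are $1$.

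\begin{definition}[\cite{CLM}]
An \emph{ei-program} $\P$ is a finite set of rules
\[
\langle p\leftarrow^{\alpha\gamma}_{\beta\delta}q_1*\dots*q_h*\neg q_{h+1}*\dots*\neg q_k;\ \vartheta\rangle,
\]
where $\vartheta\in\CI$ and the symbols $q_j$ are distinct. A \emph{fact} is a rule with empty body $\top=[1,1]$. Given an interpretation $I$, the immediate consequence operator of the reduct $\P_I$ is
\[
T_{\P_I}(J)(p)=\sup\ \vartheta\adjoint^{\alpha\gamma}_{\beta\delta}\bigl(J(q_1)*\dots*J(q_h)*\neg I(q_{h+1})*\dots*\neg I(q_k)\bigr),
\]
the supremum being taken over the rules with head $p$. The interpretation $I$ is a \emph{stable model} if it is the least model of $\P_I$, that is, $I=\operatorname{lfp}(T_{\P_I})$.
\end{definition}

We say that $\P$ is \emph{simple} if all its exponents are $1$, every body has at most two literals, all of them negated, and every rule other than a fact has weight $[1,1]$. The programs constructed in our proofs will be simple.

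\begin{definition}
Let $\P$ be an ei-program with an output symbol $p$ and input symbols $t_1,\dots,t_n$ which head no rule. For $X\in\CI^n$, let $\P[X]$ be $\P$ together with the facts $\langle t_i\leftarrow\top;X_i\rangle$. We say that $\P$ is \emph{determinate} on $S\subseteq\CI^n$ if $\P[X]$ has exactly one stable model $M_X$ for each $X\in S$. In that case, $\P$ \emph{computes} the mapping $X\mapsto M_X(p)$ on $S$.
\end{definition}

Unicity always refers to all interval-valued interpretations, even when the facts are precise.

\subsection{Some notions of real algebraic geometry}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by real polynomial inequalities. A function is semialgebraic if its graph is. By the Tarski--Seidenberg theorem, first-order definitions over $\R$ produce semialgebraic sets. A semialgebraic function of one variable is $C^1$ outside a finite set.

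Every semialgebraic function $G$ is \emph{algebraic}, that is, $Q(x,G(x))=0$ for some nonzero polynomial $Q$. An analytic function on a product of open intervals is algebraic if and only if it is semialgebraic, and it is then called a \emph{Nash function}. We refer to~\cite{BCR} for these facts and the next three.

\begin{theorem}\label{th:rag}
\begin{enumerate}
\item[(a)] {\rm(Finiteness theorem, \cite[Theorem~2.7.2]{BCR})} A closed semialgebraic set is a finite union of sets $\{Q_1\ge0,\dots,Q_r\ge0\}$, where the $Q_j$ are polynomials.
\item[(b)] {\rm({\L}ojasiewicz inequality, \cite[Corollary~2.6.7]{BCR})} Let $f$ and $d$ be continuous semialgebraic functions on a compact set. If $d$ vanishes wherever $f$ does, then $|d|^N\le L|f|$ for some integer $N\ge1$ and some $L\ge1$.
\item[(c)] {\rm(Artin--Mazur theorem, local form; \cite[Theorem~8.4.4]{BCR}, \cite{AMR})} Let $G$ be Nash near $0\in\R^k$, with $G(0)=0$. There is a polynomial mapping $E\colon\R^k\times\R^m\to\R^m$, with $E(0,0)=0$ and $\partial E/\partial y(0,0)$ invertible, such that $G$ is the first component of the implicit solution of $E(x,y)=0$ near the origin.
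\end{enumerate}
\end{theorem}

The \emph{lattice polynomials} form the smallest ring of functions which contains the polynomials and is closed under $\max$ and $\min$. By (a), each closed semialgebraic set $Z$ is the zero set of a lattice polynomial $D_Z\ge0$: take the minimum of the functions $\max(0,-Q_1,\dots,-Q_r)$.

A \emph{box} is a product of compact intervals. The nearest-point projection onto a box $B$ is denoted by $\cl_B$. Each of its coordinates has the form $\max(c,\min(c',x_i))$.

\section{On the arithmetic of ei-programs}\label{sec:arith}

This section first translates programs into monotone systems of real equations and back. It then shows how these systems perform arithmetic while keeping a unique solution.

\subsection{Programs and networks}

Write $x\oplus y=x+y-xy$ for the probabilistic sum. A \emph{term} is an expression built from variables and constants in $[0,1]$ by the product, $\oplus$, $\max$ and $\min$. A \emph{network} is a finite system $u=\Phi(u,x)$ whose right-hand sides $\Phi_j$ are terms, with unknowns $u_j$ and inputs $x_i$ in $[0,1]$. By the Knaster--Tarski theorem, a network has a least solution. This solution is monotonic in $x$ and lies below every $u$ with $\Phi(u,x)\le u$.

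For a tuple $X$ of $n$ intervals, put
\[
\kappa(X)=(X_1^1,\dots,X_n^1,1-X_1^2,\dots,1-X_n^2).
\]
The image of $\kappa$ is the compact convex set $\Delta_n=\{(a,z)\in[0,1]^{2n}\mid a_i+z_i\le1\text{ for all }i\}$. Larger coordinates mean narrower intervals. The next proposition makes explicit the familiar monotonicity of the stable operator for this ordering~\cite{Fitting,KHS}. Its pruning argument is classical; see~\cite{Knuth}.

\begin{proposition}\label{prop:network}
Let $\P$ be an ei-program with $m$ symbols, $n$ of which are inputs. There is a network $\Phi$ such that, for all $I$ and $X$,
\[
\Phi(\kappa(I),\kappa(X))=\kappa\bigl(\operatorname{lfp}(T_{\P[X]_I})\bigr).
\]
Hence $\Phi(\cdot,\kappa(X))$ maps $\Delta_m$ into itself, and the stable models of $\P[X]$ correspond to its fix-points in $\Delta_m$. The least solution of the network is one of them.
\end{proposition}

\begin{proof}
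Fix $I$ and $X$. The operator $T_{\P[X]_I}$ acts separately on lower and on upper endpoints. On either of them it has the form $y_p\mapsto\max_r c_r\prod_q y_q^{e_r}$. Here $r$ runs over the rules with head $p$, $q$ runs over the positive symbols in the body of $r$, $c_r\in[0,1]$, and $e_r$ is a positive integer.

Consider derivation trees in which a node using $r$ has $e_r$ children for each such $q$. The value of a tree is the product of the numbers $c_r$ at its nodes. The $j$-th iterate from the bottom interpretation assigns to $p$ the greatest value of a tree with root $p$ and at most $j$ levels, or $0$ if there is none. If a symbol occurs twice on a branch, replacing the larger subtree by the smaller one does not decrease the value. Therefore the least fix-point is the $m$-th iterate.

In the coordinates $\kappa$, all operations involved are terms. Indeed, the product of $(a,z)$ and $(a',z')$ is $(aa',z\oplus z')$, their supremum is $(\max(a,a'),\min(z,z'))$, and negation exchanges the two coordinates. Moreover, $\vartheta\adjoint^{\alpha\gamma}_{\beta\delta}(a,z)$ has coordinates $(\vartheta^1)^\alpha a^\gamma$ and $(1-(\vartheta^2)^\beta)\oplus z\oplus\dots\oplus z$, with $\delta$ copies of $z$. This gives $\Phi$.

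By continuity, the least solution is the limit of the iterates of $\Phi(\cdot,\kappa(X))$ from $0\in\Delta_m$. So it belongs to $\Delta_m$. \qed
\end{proof}

For the converse translation, let the four operations of terms act on intervals endpointwise.

\begin{proposition}\label{prop:program}
Consider a finite system $p_j=E_j(p,t)$ over $\CI$, where each $E_j$ is built from symbols and interval constants by $*,\oplus,\max,\min$ and $\neg$. There is a simple program $\P$, of linear size, such that restriction to the symbols $p_j$ is a homeomorphism from the stable models of $\P[X]$ onto the solutions with $t=X$, for every $X$.
\end{proposition}

\begin{proof}
Eliminate $\oplus$ and $\min$ by the De Morgan laws, and introduce a symbol for each subexpression. Every equation can then be written as $p=\vartheta$, $p=\neg q$, $p=q*r$ or $p=\max(q,r)$.

The first is expressed by a fact and the second by $p\leftarrow\neg q$. For the other two, take fresh symbols with rules $q'\leftarrow\neg q$ and $r'\leftarrow\neg r$. Add $p\leftarrow\neg q'*\neg r'$ for a product, and both $p\leftarrow\neg q'$ and $p\leftarrow\neg r'$ for a maximum. All these rules have weight $[1,1]$.

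No body has a positive symbol, so $T_{\P[X]_I}$ is constant and $I$ is stable exactly when it satisfies the equations. Restriction is thus a continuous bijection defined on a compact set. \qed
\end{proof}

\begin{definition}
A function $g\colon[0,1]^k\to[0,1]$ is \emph{realizable} if it is a component of the solution of a network which has exactly one solution for each $x\in[0,1]^k$.
\end{definition}

Realizable functions are monotonic, and they are continuous because their graphs are compact. They include the terms and are closed under composition. They are also closed under the duality $g\mapsto1-g(1-x)$, by the De Morgan laws. If $g$ has realizable components and $w=g(w,x)$ has exactly one solution for each $x$, then the components of this solution are realizable.

When the network of a realizable $g$ is read over intervals with input $X$, the lower and the upper endpoints solve it for $X^1$ and $X^2$, respectively. These two solutions are ordered. Hence there is exactly one interval solution, with output $[g(X^1),g(X^2)]$. Consequently, \emph{realizable functions, acting endpointwise, may be used as further operations in Proposition~\ref{prop:program}}.

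\subsection{Affine functions}

Three equations are the source of all our arithmetic. We write $o(x)=x/(1-x)$ for the odds of $x$, with $o(1)=\infty$.

\begin{lemma}\label{lem:loops}
Let $x,y\in[0,1]$, $\lambda>0$ and $0<c<1$. The following hold for an unknown $w\in[0,1]$.
\begin{enumerate}
\item[(a)] The only solution of $w=\frac{\lambda}{1+\lambda}(x\oplus w)$ is $\lambda x/(1+\lambda x)$. Its odds are $\lambda x$.
\item[(b)] If $(x,y)\ne(1,0)$, the only solution of $w=y\oplus(xw)$ is $y/(1-x(1-y))$. Its odds are $o(y)/(1-x)$ when $x,y<1$.
\item[(c)] The only solution of $w=\min(c,x\oplus w^2)$ is $\min(c,o(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two equations are linear in $w$. In the third, we have $w\le c<1$ and
\[
(x\oplus w^2)-w=(1-w)\bigl(x-(1-x)w\bigr).
\]
Thus $w<c$ is a solution if and only if $w=o(x)$, and $c$ is a solution if and only if $c\le o(x)$. \qed
\end{proof}

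Equation (c) is the extinction equation of a binary branching process, truncated to remove the root $w=1$.

\begin{example}
Equation (c) is expressed by the following four rules, in which $v$ stands for $\neg w$:
\[
\begin{array}{ll}
\langle v\leftarrow\top;\ [1-c,1-c]\rangle\qquad & \langle s\leftarrow^{12}_{12}\neg v;\ [1,1]\rangle\\[2pt]
\langle v\leftarrow\neg t*\neg s;\ [1,1]\rangle & \langle w\leftarrow\neg v;\ [1,1]\rangle
\end{array}
\]
For a precise fact $t$, the unique stable model assigns $\min(c,t/(1-t))$ to $w$. \qed
\end{example}

\begin{lemma}\label{lem:affine}
\begin{enumerate}
\item[(a)] Let $A$ be an affine function with positive slope, and let $J\subseteq[0,1]$ be a compact interval with $A(J)\subseteq(0,1)$. Then $A$ agrees on $J$ with a realizable function.
\item[(b)] The function $(x+y)/3$ is realizable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:loops}(a,c), the function $\min(c,\lambda x)$ is realizable, and so is its dual $\max(1-c,1-\lambda(1-x))$.

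Call $U(x)=a+bx$ \emph{small} if $a,b>0$ and $a+b<1$. Such a function is the term $a\oplus\frac{b}{1-a}x$. Its inverse is $s\mapsto1-\frac{1-s}{1-a}$ followed by multiplication by $\frac{1-a}{b}$. At $s=U(y)$, the values of these two steps are $\frac{by}{1-a}$ and $y$. If $y$ ranges over the compact set $A(J)\subseteq(0,1)$, both steps agree with the truncated functions above for $c$ close enough to $1$.

Now take $U(x)=\frac12+bx$, with $b>0$ so small that $U$ and $U\circ A$ are both small, and use $A=U^{-1}\circ(U\circ A)$.

(b) Put $x'=x/3$ and $y'=y/3$. Lemma~\ref{lem:loops}(a) produces a number with odds $y'$. From it, Lemma~\ref{lem:loops}(b) produces a number with odds $y'/(1-x')\le1/2$. Lemma~\ref{lem:loops}(c), with $c=1/2$, then returns $y'/(1-x')$. Finally, $x'\oplus\frac{y'}{1-x'}=x'+y'$. \qed
\end{proof}

We can now work with arbitrary real numbers by encoding them inside $(0,1)$. A \emph{coding} of a compact interval is an affine function with positive slope which maps it into $(0,1)$.

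\begin{definition}
A continuous function $G$ on a box $B=B_1\times\dots\times B_k\subseteq\R^k$ is \emph{programmable} if
\[
A_0(G(x))=g(A_1(x_1),\dots,A_k(x_k))\qquad(x\in B)
\]
for some realizable $g$ and some codings $A_0$ of $G(B)$ and $A_i$ of $B_i$.
\end{definition}

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(a)] Constants and coordinates are programmable. Programmable functions are closed under composition, sums, positive multiples, $\max$ and $\min$.
\item[(b)] A programmable $G\colon B\to(0,1)$, with $B\subseteq[0,1]^k$, is the restriction of a realizable function.
\item[(c)] The function $yz$ is programmable on boxes in $(0,\infty)^2$, and $-yz$ is programmable on boxes in $(-\infty,0)^2$.
\item[(d)] Let $B,V$ be boxes and let $\Psi\colon B\times V\to V$ have programmable components. If $v=\Psi(x,v)$ has exactly one solution for each $x\in B$, then the components of this solution are programmable.
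\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:affine}(a) converts any coding of an interval into any other. It also encodes numbers of $[0,1]$ and decodes numbers in a compact subinterval of $(0,1)$. This gives closure under composition and (b).

For $\max$, $\min$ and the sum, use a common coding of the two arguments, together with Lemma~\ref{lem:affine}(b) in the last case. The rest of (a) is immediate.

For (c), take $R$ large. Use the coding $y/R$ in the positive case, and the identity $(1+y/R)\oplus(1+z/R)=1-yz/R^2$ in the negative case.

For (d), apply codings so that $B$ and $V$ lie in open unit cubes. By (b), the mapping $\Psi\circ\cl_{B\times V}$ has realizable components. Its values lie in $V$, so it has exactly one fix-point for each input in the unit cube. The components of this fix-point are realizable. \qed
\end{proof}

\subsection{Polynomials and Nash functions}

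Programmable functions are monotonic. The next lemma shows that the usual way of making a function monotonic, adding a large linear term, also makes it programmable. Put $\ell(x)=x_1+\dots+x_k$.

\begin{lemma}\label{lem:drift}
If $H$ is a lattice polynomial and $B$ is a box, then $H+C\ell$ is programmable on $B$ for all sufficiently large $C$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the set of functions $H$ on $B$ such that both $H+C\ell$ and $-H+C\ell$ are programmable for all large $C$. By Lemma~\ref{lem:closure}(a), it is a vector space which contains the constants and the coordinates and is closed under $\max$ and $\min$. It remains to consider products.

Each $H\in\mathcal H$ is a difference $(H+C\ell+K)-(C\ell+K)$ of positive programmable members of $\mathcal H$. So let $G,G'\in\mathcal H$ be programmable, with values in $(0,R)$. By Lemma~\ref{lem:closure}(c), both $GG'$ and $-(G-R)(G'-R)$ are programmable. Adding $R^2+R(-G+C\ell)+R(-G'+C\ell)$ to the latter gives $-GG'+2RC\ell$. Hence $GG'\in\mathcal H$. \qed
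\end{proof}

When the gradient is positive, the added term can be removed. We begin with polynomials near a point.

\begin{lemma}\label{lem:local}
A polynomial whose first partial derivatives at $0$ are all positive is programmable on some box $[-\rho,\rho]^k$, with $\rho>0$.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$ and $\sigma=\pm1$. The function $\sigma yz+\varepsilon(y+z)$ equals $(y+\varepsilon)(z+\varepsilon)-\varepsilon^2$ or $\varepsilon^2-(y-\varepsilon)(z-\varepsilon)$. So it is programmable for $|y|,|z|\le\varepsilon/2$.

Consider a monomial $x_i\mu$ with $\deg\mu\ge1$. By Lemma~\ref{lem:drift}, fix $C>0$ such that $G_\pm=\pm\mu+C\ell$ are programmable on $[-1,1]^k$. Both vanish at $0$. Therefore, for each $\varepsilon>0$, the function
\begin{multline*}
\bigl(\sigma x_iG_++\varepsilon(x_i+G_+)\bigr)+C\bigl(-\sigma x_i\ell+\varepsilon(x_i+\ell)\bigr)+\varepsilon G_-\\
=\sigma x_i\mu+\varepsilon\bigl((1+C)x_i+3C\ell\bigr)
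\end{multline*}
is programmable near $0$. A positive combination of these functions reproduces all terms of degree at least two of the given polynomial. For small $\varepsilon$, the remainder is an affine function with positive slopes, which is programmable. \qed
\end{proof}

\begin{proposition}\label{prop:nash}
Let $G$ be Nash on a neighbourhood of a box $B$. Suppose that each first partial derivative of $G$ is either identically zero on $B$ or positive on $B$. Then $G$ is programmable on $B$.
\end{proposition}

\begin{proof}
Discard the variables on which $G$ does not depend. If none remains, $G$ is constant. So we may assume that all partial derivatives are positive.

\emph{Local step.} We show that $G$ is programmable on a box centred at any given point of $B$. After translations, the point is $0$ and $G(0)=0$. Let $y(x)$ be the implicit solution given by Theorem~\ref{th:rag}(c), and put $z(x)=y(x)-Dy(0)x$. Multiplying the defining equations by the inverse of $\partial E/\partial y(0,0)$, we obtain
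\[
z=Q(x,z),
\]
where the polynomial mapping $Q$ has no terms of degree less than two.

Let $W$ be the $m\times m$ matrix with all entries $1/(2m)$, and let $\mathbf 1=(1,\dots,1)\in\R^m$. Choose $0<\varepsilon<\min_i\partial_iG(0)$ and put $v=z+\varepsilon\ell(x)\mathbf 1$. Since $z=Wz+(\mathrm{Id}-W)Q(x,z)$, the function $v(x)$ satisfies $v=\Psi(x,v)$, where
\[
\Psi(x,v)=Wv+\tfrac{\varepsilon}{2}\ell(x)\mathbf 1+(\mathrm{Id}-W)\,Q\bigl(x,v-\varepsilon\ell(x)\mathbf 1\bigr).
\]
All first partial derivatives of the components of $\Psi$ are positive at the origin. By Lemma~\ref{lem:local}, these components are programmable on some box $[-\rho,\rho]^{k+m}$. Decrease $\rho$ so that $\Psi$ is $\frac34$-Lipschitz in $v$ there, for the maximum norm.

By the Banach fix-point theorem, $v=\cl_{[-\rho,\rho]^m}\Psi(x,v)$ has exactly one solution for each $x\in[-\rho,\rho]^k$. This solution equals $v(x)$ for $x$ near $0$, and it is programmable by Lemma~\ref{lem:closure}(d). Hence
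\[
G(x)=v_1(x)+\sum_i(\partial_iG(0)-\varepsilon)x_i
\]
is programmable near $0$.

\emph{Global step.} Let $a\in B$, and let $G$ be programmable on $V=a+[-\rho,\rho]^k$. Then $G\circ\cl_V$ is programmable on $B$. For small $\theta>0$, the function
\[
h(x)=G(x)+\theta\bigl(\rho^2/2-\|x-a\|_2^2\bigr)
\]
is monotonic on $B$. It satisfies $h(a)>G(a)$, and $h<G$ on $B\setminus V$. Let $L>0$ be a Lipschitz constant of $h$ for the maximum norm. The programmable function
\[
h_a(x)=h(a)+L\min(0,x_1-a_1,\dots,x_k-a_k)
\]
satisfies $h_a(x)\le h(\min(x,a))\le h(x)$ on $B$, where $\min(x,a)$ is taken coordinatewise.

It follows that $G_a=\min(G\circ\cl_V,h_a)$ is programmable, is at most $G$ on $B$, and equals $G$ near $a$. By compactness, $G$ is the maximum of finitely many functions $G_a$. \qed
\end{proof}

\section{On the mappings computed by stable models}\label{sec:main}

Suppose that $\P$ is determinate on a compact semialgebraic set $S$. For $x=\kappa(X)$ with $X\in S$, write $u(x)=\kappa(M_X)$. By Proposition~\ref{prop:network}, $u(x)$ is the least solution of the associated network $\Phi$, and it is the only solution in $\Delta_m$. The first description shows that $u$ is monotonic. The second shows that its graph is compact and semialgebraic, so $u$ is continuous and semialgebraic.

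Unicity also restricts where the values $0$ and $1$ can occur. Write $y\rightsquigarrow y'$ if $y'_i=y_i$ for every $i$ such that $y_i\in\{0,1\}$.

\begin{lemma}\label{lem:pattern}
In this situation, let $x,x'\in\kappa(S)$ satisfy $x\rightsquigarrow x'$. Then $\tau(u(x),x)\rightsquigarrow\tau(u(x'),x')$ for every term $\tau$.
\end{lemma}

\begin{proof}
A product or a minimum is $0$ exactly when some argument is $0$, and it is $1$ exactly when both arguments are $1$. The dual statements hold for $\oplus$ and $\max$. Thus terms preserve $\rightsquigarrow$.

Consequently, $\Phi(\cdot,x')$ maps the nonempty compact convex set $\{v\in\Delta_m\mid u(x)\rightsquigarrow v\}$ into itself. By the Brouwer theorem it has a fix-point there, which must be $u(x')$. So $u(x)\rightsquigarrow u(x')$, and the claim follows. \qed
\end{proof}

\subsection{Stable models with precise facts}

A \emph{face} of $[0,1]^n$ is a subset obtained by fixing some coordinates, possibly none, at $0$ or $1$. A function $f\colon[0,1]^n\to[0,1]$ satisfies the \emph{face condition} if each of $f^{-1}(0)$ and $f^{-1}(1)$ is a union of faces, possibly empty.

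\begin{theorem}\label{th:precise}
For a mapping $F=[F^1,F^2]\colon[0,1]^n\to\CI$, the following are equivalent:
\begin{enumerate}
\item[(i)] $F$ is computed on the precise inputs by an ei-program;
\item[(ii)] $F$ is computed on the precise inputs by a simple program;
\item[(iii)] $F^1$ and $F^2$ are continuous and semialgebraic and satisfy the face condition.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i). We have seen that $F^1$ and $F^2$ are continuous and semialgebraic. If $t'$ belongs to the smallest face containing $t$, then $(t,1-t)\rightsquigarrow(t',1-t')$. By Lemma~\ref{lem:pattern}, a value $F^j(t)\in\{0,1\}$ is taken on that whole face. This proves (iii).

Assume (iii), and let $f$ be one of $F^1,F^2$. We construct a network with inputs $(a,z)\in[0,1]^{2n}$ which, for $(a,z)=(t,1-t)$, has exactly one solution, with a component $w=f(t)$.

\emph{A test for $w=f(t)$.} The subsets $Z_+=\{w\ge f(t)\}$ and $Z_-=\{w\le f(t)\}$ of $[0,1]^{n+1}$ are closed and semialgebraic. On this cube, the lattice polynomial $H=D_{Z_+}-D_{Z_-}$ has the sign of $f(t)-w$. By Lemma~\ref{lem:drift}, choose $C>0$ such that $H(w,a)+Cw+C\sum_ia_i$ is programmable on the cube. Define
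\[
e(w,a,z)=\frac13\Bigl(1+w+\varepsilon H(w,a)+\varepsilon C\sum_i(a_i+z_i-1)\Bigr),
\]
with $\varepsilon>0$ so small that $\varepsilon C<1$ and $0<e<1$ on $[0,1]^{2n+1}$. Up to an additive constant, $3e$ is
\[
(1-\varepsilon C)w+\varepsilon\Bigl(H(w,a)+Cw+C\sum_ia_i\Bigr)+\varepsilon C\sum_iz_i.
\]
Hence $e$ is realizable, by Lemma~\ref{lem:closure}(a,b).

\emph{Bounds for $w$.} At $(a,z)=(t,1-t)$, each face is the zero set of a term, namely the maximum of $0$ and some of the variables $a_i,z_i$. Taking a minimum, we obtain a term $d$ such that $d(t,1-t)$ has the same zeros as $f$. If $f$ has no zeros, take $d=1$. Theorem~\ref{th:rag}(b) gives a term $m_0=d^N/L$ with $m_0(t,1-t)\le f(t)$.

Let $\tilde m$ be the term obtained in the same way for $1-f$. By the De Morgan laws, $m_1(a,z)=1-\tilde m(1-z,1-a)$ is a term too. At $(t,1-t)$ we have
\begin{equation}\label{eq:bounds}
m_0\le f(t)\le m_1,\qquad f(t)>0\Rightarrow m_0>0,\qquad f(t)<1\Rightarrow m_1<1.
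\end{equation}

\emph{The network.} Join the network of $e$ to the equations
\begin{align*}
r&=\tfrac12(w\oplus r), & y&=\tfrac34\bigl((e(w,a,z)\,r)\oplus y\bigr),\\
v&=y\oplus(wv), & w&=\max(m_0,\min(m_1,v)).
\end{align*}
Fix $(a,z)=(t,1-t)$ and $w\in[0,1]$. Lemma~\ref{lem:loops}(a) gives $r=w/(1+w)$ and $o(y)=3er$. In particular, $y>0$ if $w=1$, so Lemma~\ref{lem:loops}(b) determines $v=\varphi(w)$ uniquely. We have $\varphi(0)=0$, $\varphi(1)=1$ and
\[
o(\varphi(w))=\frac{3er}{1-w}=o(w)\Bigl(1+\frac{\varepsilon H(w,t)}{1+w}\Bigr)\qquad(0<w<1).
\]
Thus $\varphi(w)-w$ has the sign of $f(t)-w$ for $0<w<1$.

In all cases $\varphi(f(t))=f(t)$, so $w=f(t)$ solves the last equation by~\eqref{eq:bounds}. Suppose that $w<f(t)$ is a solution. Then $w\ge m_0>0$, so both $\varphi(w)$ and $m_1$ exceed $w$, a contradiction. Suppose that $w>f(t)$ is a solution. Then $w\le m_1<1$, so both $\varphi(w)$ and $m_0$ are less than $w$, again a contradiction.

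\emph{The program.} Read this network over intervals, with $a_i=t_i$ and $z_i=\neg t_i$. For precise inputs, the lower and the upper endpoints solve the same real system. Hence there is exactly one interval solution, and it has $w=[f(t),f(t)]$.

Let $w_1$ and $w_2$ be obtained in this way from $F^1$ and $F^2$, using disjoint sets of unknowns. Add the equation $p=\max(w_1,[0,1]*w_2)$, whose value is $[F^1(t),F^2(t)]$. Proposition~\ref{prop:program} now gives (ii). \qed
\end{proof}

\begin{example}
The arithmetic mean, the geometric mean and the Hamacher product $st/(s+t-st)$, with value $0$ at the origin, are computed exactly on precise facts. More generally, a continuous semialgebraic t-norm is computed if and only if it has no zero divisors. Indeed, it equals $1$ only at $(1,1)$, and its zero set is a union of faces exactly when it consists of the two edges through the origin. In particular, no ei-program computes the {\L}ukasiewicz t-norm. \qed
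\end{example}

\begin{remark}
The same conditions characterize the functions $f$ computed by $[0,1]$-valued programs with the product and the standard negation, as in~\cite{MO}. For necessity, repeat Lemma~\ref{lem:pattern} and the compact graph argument with the compact convex set of precise interpretations in place of $\Delta_m$. For sufficiency, observe that the system defining $w$ has only precise constants.
\end{remark}

\subsection{Stable models with interval facts}

Since $u$ is monotonic, every computed mapping preserves inclusion of intervals. In view of Theorem~\ref{th:precise}, one might expect this to be the only new restriction. The next theorem shows that it is not.

\begin{theorem}\label{th:gap}
Let an ei-program be determinate on a compact semialgebraic set $S$ with $\kappa(S)\subseteq(0,1)^{2n}$. There is $c>0$ with the following property. On every segment in $\kappa(S)$ parallel to a coordinate axis $x_i$, and for every $j$,
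\[
\frac{\partial u_j}{\partial x_i}\in\{0\}\cup[c,\infty)
\]
at all but finitely many points.
\end{theorem}

\begin{proof}
Call \emph{gates} the variables of the network $\Phi$ and all subterms of its right-hand sides, and let $N$ be their number. The \emph{arguments} of a compound term are its two immediate subterms. We regard $u_j$ as the identity operation applied to the single argument $\Phi_j$.

Evaluated at $(u(x),x)$, each gate is a continuous, monotonic and semialgebraic function on $\kappa(S)$. Any two points of $\kappa(S)$ are related by $\rightsquigarrow$. By Lemma~\ref{lem:pattern} and compactness, there is $0<\eta<1/2$ such that each gate is constantly $0$, is constantly $1$, or has all its values in $[\eta,1-\eta]$. We prove the theorem with $c=\eta^N$.

Parametrize the segment by $s=x_i$. After removing finitely many points, we may work on an open interval $J$ on which all gates are $C^1$, each derivative is identically zero or positive, and the difference of any two gates has constant sign, possibly zero. Call a gate \emph{moving} if its derivative is positive.

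Draw an arrow $g\to h$ if both gates are moving, $h$ is an argument of $g$, and, when $g$ is a maximum or a minimum, $g=h$ on $J$. Each arrow gives
\[
g'\ge\eta h'.
\]
Indeed, if $g=hk$, then $g'\ge h'k$, and $k\ge\eta$ because $k$ cannot be constantly $0$. If $g=h\oplus k$, then $g'\ge h'(1-k)$, and $k$ cannot be constantly $1$. In the other cases $g'=h'$. Therefore it suffices to show that $x_i$ can be reached from every moving gate.

Suppose that it cannot be reached from a moving gate $g_0$. Let $R$ be the set of gates reachable from $g_0$, including $g_0$. It contains no input and no constant. Choose $s<s'$ in $J$ so close that $h(s')<g(s)$ whenever $h<g$ on $J$. Put
\[
\nu(g)=\begin{cases}g(s)&\text{if }g\in R,\\ g(s')&\text{otherwise.}\end{cases}
\]
We claim that, for every gate $g$ with arguments, $\nu(g)$ is at least the result of applying its operation to the $\nu$-values of those arguments.

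If $g\notin R$, this follows from $\nu(h)\le h(s')$ and monotonicity. Let $g\in R$. An argument $h$ which belongs to $R$ or is not moving has $\nu(h)=h(s)$. If all arguments are of this kind, the claim holds with equality. Otherwise $g$ is a maximum or a minimum with an argument $h$ different from $g$ on $J$. Its other argument equals $g$ on $J$, belongs to $R$, and has $\nu$-value $g(s)$. This proves the claim for a minimum. For a maximum, use also $\nu(h)\le h(s')<g(s)$.

Let $v=(\nu(u_j))_j$, and let $x'$ be the input at $s'$. By the claim and induction on terms, $\nu(\tau)\ge\tau(v,x')$ for each gate $\tau$. In particular, $v_j\ge\nu(\Phi_j)\ge\Phi_j(v,x')$. Since $u(x')$ is the least solution, $v\ge u(x')$. It follows that $g_0(s)=\nu(g_0)\ge g_0(s')$, although $g_0$ is moving. This contradiction completes the proof. \qed
\end{proof}

For analytic mappings on a box of interval facts, we have now found all the restrictions.

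\begin{theorem}\label{th:analytic}
Let $S\subseteq\CI^n$ be such that $K=\kappa(S)$ is a box with nonempty interior contained in $(0,1)^{2n}$. Let $F\colon S\to\CI$, and suppose that $G_1=F^1$ and $G_2=1-F^2$, as functions of $\kappa(X)$, extend analytically to a neighbourhood of $K$. Then $F$ is computed on $S$ by an ei-program if and only if, for $j=1,2$:
\begin{enumerate}
\item[(a)] $G_j$ is algebraic;
\item[(b)] $G_j$ is constant on $K$ or maps $K$ into $(0,1)$;
\item[(c)] each first partial derivative of $G_j$ is identically zero on $K$ or positive on $K$.
\end{enumerate}
In that case, a simple program suffices.
\end{theorem}

\begin{proof}
If $F$ is computed, then it is semialgebraic, which gives (a). Lemma~\ref{lem:pattern} gives (b). By Theorem~\ref{th:gap} and continuity, each partial derivative maps the connected set $K$ into $\{0\}\cup[c,\infty)$. This gives (c).

Conversely, assume (a)--(c). By Proposition~\ref{prop:nash} and Lemma~\ref{lem:closure}(b), the functions $g_j=G_j\circ\cl_K$ are realizable; in the constant case this is trivial. Both $G_j$ attain their maxima $c_j$ at the greatest corner of $K$. The value of $F$ there is an interval, so $c_1+c_2\le1$.

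For $X\in S$, the interval $g_1(X,\neg X)$ has lower endpoint $F^1(X)$. Its upper endpoint is at most $c_1\le1-c_2\le F^2(X)$. The interval $\neg g_2(X,\neg X)$ has upper endpoint $F^2(X)$. Hence
\[
F(X)=\max\bigl(g_1(X,\neg X),\ [0,1]*\neg g_2(X,\neg X)\bigr),
\]
and Proposition~\ref{prop:program} applies. \qed
\end{proof}

An interval fact is often read as a bound on an unknown precise value. The best possible conclusion about $f(t)$ is then the exact range of $f$ over those bounds. Direct interval evaluation of a formula generally overestimates this range, which is the dependency problem of interval analysis~\cite{Moore}. We can now say when recursion removes the overestimation.

\begin{corollary}\label{cor:range}
Let $0<\eta<1/2$ and $B=[\eta,1-\eta]^n$. Let $f$ be $C^1$ near $B$, with $f(B)\subseteq(0,1)$. Define $F(X)=f(X_1\times\dots\times X_n)$ on the set $S$ of all $n$-tuples of subintervals of $[\eta,1-\eta]$.

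If an ei-program computes $F$ on $S$, then $f$ is semialgebraic on $B$ and each $\partial_if$ is identically zero or nowhere zero on $B$. The converse holds if $f$ is analytic near $B$.
\end{corollary}

\begin{proof}
Suppose that $F$ is computed. Restriction to precise inputs shows that $f$ is semialgebraic. Let $t$ be an interior point of $B$ with $\partial_if(t)\ne0$. Take $X_j=t_j$ for $j\ne i$ and $X_i=[s,b]$, where $b$ is fixed slightly above $t_i$ and $s$ varies near $t_i$. One endpoint of $F(X)$ is then $f(t_1,\dots,s,\dots,t_n)$. Theorem~\ref{th:gap} and continuity give $|\partial_if(t)|\ge c$. Thus $|\partial_if|$ maps the connected set $B$ into $\{0\}\cup[c,\infty)$.

For the converse, replace $t_i$ by $1-t_i$ whenever $\partial_if<0$. By Proposition~\ref{prop:nash} and Lemma~\ref{lem:closure}(b), the resulting function agrees on $B$ with a realizable $g$. Applying $g$ endpointwise to the corresponding literals $t_i$ or $\neg t_i$ gives the exact range. \qed
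\end{proof}

\begin{example}
Both $t(1-t)$ and $\frac12+(t-\frac12)^3$ are computed on precise facts, by Theorem~\ref{th:precise}. Their range mappings on the subintervals of $[\frac14,\frac34]$ are continuous and semialgebraic, preserve inclusion, and avoid $0$ and $1$. Nevertheless, no ei-program computes either range mapping, because of the stationary point at $\frac12$. The second function is even strictly increasing. \qed
\end{example}

\subsection{Programs with several stable models}

The same arithmetic shows how unicity can fail. Recall that $\exists\R$ is the class of problems reducible in polynomial time to the existential theory of the reals, and that $\forall\R$ consists of their complements~\cite{SS}. We use the following $\exists\R$-complete problem, called ETR-INV~\cite{AAM}: decide whether a finite system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\frac12,2]$.

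\begin{theorem}\label{th:universal}
\begin{enumerate}
\item[(a)] For each compact semialgebraic set $Z$, there is a simple program whose set of stable models is homeomorphic to the disjoint union of $Z$ and one point.
\item[(b)] Deciding whether an ei-program with rational weights has exactly one stable model is $\forall\R$-complete. It remains so for simple programs with weights in a fixed finite set.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D_1,\dots,D_r\ge0$ be lattice polynomials, each applied to a list $L_e$ of variables among $a_1,\dots,a_n$, where $n\ge1$. Assume that every variable occurs in some list. Let $Z$ be their common zero set in $[\frac14,\frac34]^n$, and write $\cl$ for the projection onto $[\frac14,\frac34]$. By Lemmas~\ref{lem:drift} and~\ref{lem:closure}, for large $C>0$ the functions
\[
g^\pm_{i,e}(a,z)=\cl\Bigl(a_i\pm D_e(a)+C\sum_{j\in L_e}(a_j+z_j-1)\Bigr)
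\]
are realizable. Consider the interval system
\[
p_i=\max\Bigl(\min_e g^-_{i,e}(p,\neg p),\ [0,1]*\max_e g^+_{i,e}(p,\neg p)\Bigr)\qquad(1\le i\le n).
\]
Write $p_i=[a_i,b_i]$ and $\omega_e=\sum_{j\in L_e}(b_j-a_j)$. Since $g^-_{i,e}\le g^+_{i,e}$, the system says that
\[
a_i=\cl(a_i-\mu),\qquad b_i=\cl(b_i+\mu'),
\]
where $\mu=\max_e(D_e(a)+C\omega_e)$ and $\mu'=\max_e(D_e(b)+C\omega_e)$.

All solutions have endpoints in $[\frac14,\frac34]$. For such intervals, each of $\mu$ and $\mu'$ vanishes exactly when $a=b\in Z$, and these points are solutions. Otherwise both numbers are positive, which forces $p_i=[\frac14,\frac34]$ for all $i$. This is one further solution, and it is isolated.

For (a), move the given set into $[\frac14,\frac34]^n$ by a similarity, use the single function $D_Z$, and apply Proposition~\ref{prop:program}.

For the hardness in (b), take an instance of ETR-INV, discard unused variables, and rescale $[\frac12,2]$ affinely to $[\frac14,\frac34]$. Let $D_e$ be the square of the difference between the two sides of the $e$-th equation. Each $g^\pm_{i,e}$ is obtained by substituting variables into one of six fixed functions. Their networks can be chosen with rational constants, since all auxiliary parameters in Lemmas~\ref{lem:affine}, \ref{lem:closure} and~\ref{lem:drift} can be taken rational when the data are. We obtain, in polynomial time, a simple program with $O(nr)$ rules and weights in a fixed finite set. It has exactly one stable model if and only if the instance has no solution.

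For membership, Proposition~\ref{prop:network} shows that a stable model always exists. Its proof shows that the least model of a reduct is reached in $m$ iterations, where $m$ is the number of symbols. Introduce variables for the endpoints of these iterates, and compute powers by repeated squaring. The existence of two distinct stable models is then an existential sentence of polynomial size. \qed
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

On precise facts, the restriction to interval products and the standard negation costs little. Unique stable models compute all continuous semialgebraic mappings which satisfy the face condition, and neither exponents nor positive symbols in the bodies are needed. On interval facts the same language has a limitation that precise facts do not reveal: away from $0$ and $1$, the influence of an endpoint cannot fade continuously to zero. We have also seen that any exact criterion for unicity must decide a $\forall\R$-complete problem.

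Two questions remain open. First, our characterization for interval facts concerns analytic mappings. Theorem~\ref{th:gap} needs no smoothness, but we do not have a converse in that generality. Second, the programs of Theorem~\ref{th:precise} are only shown to be determinate on precise inputs. We do not know whether they can always be chosen determinate on the whole of $\CI^n$.

\end{document}
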